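# Model-Free Output Feedback Stabilization under Kimura's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discount method learns a stabilizing controller for an unknown linear system by alternating local policy search with small increases of a discount factor. For static output feedback, its existing guarantee assumes that stationary points have uniformly bounded cost, which has been verified only for a measure-zero family of plants. We replace this assumption by a condition on dimensions. For a generic plant with $n$ states, $m$ inputs and $p$ outputs, we prove that the method, equipped with negative curvature steps, keeps its gains bounded and can stall only if at least $m+p$ closed-loop poles approach one circle. It therefore stabilizes almost every plant with $m+p>n$, which is Kimura's classical condition. Under the same condition, the closed-loop spectral radius of *every* controllable and observable plant has no spurious local minimum. This threshold is exact: whenever $m+p\le n$ and $n\ge3$, some stabilizable plant has a spurious local minimum that traps the method.

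## 1 Introduction

Policy gradient (PG) methods for linear control must start from a stabilizing controller. The discount method supplies one without a model. It begins with a discount factor so small that the zero policy has finite cost, and raises the factor as the policy improves. Under state feedback, the discounted problems can be solved globally and the method succeeds [2, 3, 4].

Zhang, Chi, Wang and Ye [1] extended the method to static output feedback (SOF), where local search only finds stationary points [5]. Their convergence theorem requires the costs of all approximately stationary points to be bounded uniformly in the discount factor. They verify this for certain symmetric single-input plants with collocated sensors and one unstable mode, and indicate a block-diagonal extension. Some restriction is to be expected, since SOF stabilization is NP-hard [6, 7]. This leads to the question studied here: *for which plants does local search, guided by a discount factor, find a stabilizing output feedback?*

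Our contributions are as follows.

- **A Pole Count for Stalls.** For a generic plant of any dimensions, second-order stationary points have bounded gains. Their cost can diverge only if at least $m+p$ closed-loop poles approach the critical circle (Theorem 2).
- **Convergence Guarantees and Sample Complexity.** A zeroth-order discount method stabilizes a generic plant with $m+p>n$, with no landscape assumption (Theorem 3). First-order stationarity does not give such a cost bound: the assumption of [1] fails on an open set of these plants (Proposition 1).
- **An Exact Threshold.** For $n\ge3$, the spectral radius is free of spurious local minima for all minimal plants if and only if $m+p>n$ (Theorem 4).

The closest earlier results are the following.

- **Pole Placement.** Kimura [8] and Davison and Wang [9] showed that $m+p>n$ permits almost arbitrary pole placement. Wang [10] showed that $mp>n$ suffices generically. These results use the model and do not address local search.
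- **Optimization Landscapes.** Local minimizers of stability measures are studied in [11]. For affine families of polynomials, which cover $m=1$, the result of [12] gives *some global* minimizer of the root radius with at least $p+1$ roots of maximal modulus. Our count applies to every stall and every $m$. Zheng and Tang [13] exclude spurious local minima for full-order LQG control by using hidden controller states. A static gain has no such states, and in our proof of Theorem 4 the non-dominant modes of the plant play a similar role.
- **Generic Optimization.** The principle that generic parameters strengthen second-order necessary conditions is developed in [14]. We need a version for points at which the cost, and possibly the gain, diverges.

**Notation.** We write $\rho$ for the spectral radius, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $[X,Y]=XY-YX$. The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Eigenvalues are counted with algebraic multiplicity. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the plant matrices.

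## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Consider the plant
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $1\le m,p\le n$. We call the plant *minimal* if it is controllable and observable, $\operatorname{rank}B=m$ and $\operatorname{rank}C=p$. Minimality is generic.

**Assumption 1.** The initial state satisfies $\mathbb E\,x_0x_0^\top=I$ and $\|x_0\|\le d$. The number $d$ and a bound $\psi\ge\max\{1,\|B\|\|C\|\}$ are known.

**Objective:** Find $K$ with $\rho(A-BKC)<1$, using only the costs observed along trajectories with $u_t=-Ky_t$.

### 2.2 The Discounted Cost

Fix $Q\succ0$, scaled so that $Q\succeq I$, and let
$$J_\gamma(K)=\mathbb E\sum_{t\ge0}\gamma^t x_t^\top Qx_t,\qquad \mathcal S_\gamma=\{K:\sqrt\gamma\,\rho(A-BKC)<1\}.$$
The cost in [1] also contains a term $u_t^\top Ru_t$. The learner knows its inputs and can subtract this term, so we omit it.

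For $K\in\mathcal S_\gamma$, put $F=\sqrt\gamma(A-BKC)$ and define
$$P=Q+F^\top PF,\quad \Sigma=I+F\Sigma F^\top,\quad Z=\Sigma F^\top P,\quad N=\Sigma P,\quad \tau=\operatorname{tr}N.$$
Writing $J=J_\gamma(K)=\operatorname{tr}P$, we have $I\preceq P,\Sigma\preceq JI$ and
$$ZF=N-\Sigma Q,\qquad FZ=N-P,\qquad \gamma\,\partial_\gamma J=\operatorname{tr}(ZF)=\tau-J. \tag{1}$$

As a function of $F$, the cost has derivative $2\operatorname{tr}(ZE)$ in the direction $E$. Hence $\nabla J_\gamma(K)=-2\sqrt\gamma\,(CZB)^\top$. Let $\mathcal H$ be half the second derivative with respect to $F$. Differentiating the Lyapunov equations gives
$$\mathcal H(E,E)=\operatorname{tr}(E^\top PE\Sigma)+2\operatorname{tr}(E^\top P'F\Sigma)=\operatorname{tr}(E^\top PE\Sigma)+2\operatorname{tr}(F^\top PE\Sigma'), \tag{2}$$
where $P'=\sum_t(F^t)^\top(E^\top PF+F^\top PE)F^t$ and $\Sigma'=\sum_tF^t(E\Sigma F^\top+F\Sigma E^\top)(F^t)^\top$.

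The next two lemmas are variants of standard estimates [1, 4] and are proved in Appendix A.

**Lemma 1.** *Let $\gamma\le1$ and $J_\gamma(K)\le\nu$. Set $D=1/(4\psi\nu^{3/2})$ and $\Lambda=8\nu^2/D^3$.*

1. *If $\gamma'\le(1+\frac1{2\nu})\gamma$, then $J_{\gamma'}(K)\le2\nu^2$.*
2. *If $\|\Delta\|_F\le D/2$, then $J_\gamma(K+\Delta)\le4\nu^2$. The first- and second-order Taylor approximations at $K$ have errors at most $\Lambda\|\Delta\|_F^2$ and $\Lambda\|\Delta\|_F^3$, respectively.*

**Lemma 2.** *Let $J_\gamma(K)\le\nu$ and $0<\xi\le1$. The average discounted cost of $\lceil2\nu^2d^4\xi^{-2}\log(2/\delta')\rceil$ trajectories of length $\lceil\nu\log(2\nu/\xi)\rceil$ is within $\xi$ of $J_\gamma(K)$ with probability at least $1-\delta'$.*

## 3 Algorithm Design

We keep the two-loop structure of [1] but strengthen the stopping rule. The inner loop must reach the set of approximate second-order stationary pairs
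$$\mathcal K=\Big\{(\gamma,K):\ 0<\gamma\le1,\ K\in\mathcal S_\gamma,\ \|\nabla J_\gamma(K)\|_F\le\tfrac1{J_\gamma(K)},\ \nabla^2J_\gamma(K)\succeq-\tfrac1{J_\gamma(K)}I\Big\}.$$

### 3.1 Local Policy Search

The inner loop uses the standard combination of gradient and negative curvature steps. Let $E_1,\dots,E_{mp}$ be the coordinate basis of $\mathbb R^{m\times p}$.

**Algorithm 1: Local Search.** The input is $(\gamma,K,\nu)$ with $J_\gamma(K)\le\nu$. Set $\epsilon=1/\nu$, $r=\epsilon/(32\Lambda)$ and $h=r/(2mp)$. Repeat the following steps.

1. Using cost estimates $\widehat J$ of accuracy $\Lambda h^3$, form
$$\widehat g_i=\frac{\widehat J(K+hE_i)-\widehat J(K-hE_i)}{2h},\qquad \widehat H_{ij}=\widehat H_{ji}=\frac1{4h^2}\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\,\widehat J(K+\sigma hE_i+\sigma'hE_j).$$
2. If $\|\widehat g\|>\epsilon/2$, let $U=-\widehat g/\|\widehat g\|$.
3. Otherwise, if $\lambda_{\min}(\widehat H)<-\epsilon/2$, let $U$ be a corresponding unit eigenvector with $\langle\widehat g,U\rangle\le0$.
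4. If neither case occurs, return $K$. Otherwise replace $K$ by $K+rU$.

**Theorem 1.** *If all estimates have the stated accuracy, Algorithm 1 never increases the cost. After at most $16\nu^2/r^2$ updates it returns $K$ with $(\gamma,K)\in\mathcal K$.*

*Proof.* We have $2h\le r\le D/2$. By Lemma 1, the entries of $\widehat g$ and $\widehat H$ have errors at most $2\Lambda h^2$ and $9\Lambda h$. Hence the gradient error is at most $\epsilon r/64$ and the Hessian error is at most $\epsilon/4$.

A gradient step changes the cost by at most $-\epsilon r/4+\Lambda r^2$. A curvature step changes it by at most $\epsilon r^2/64-\epsilon r^2/8+\Lambda r^3$. Both bounds are at most $-\epsilon r^2/16$, which gives the number of updates. On exit, $\|\nabla J_\gamma\|_F\le\epsilon$ and $\nabla^2J_\gamma\succeq-\epsilon I$, where $\epsilon\le1/J_\gamma(K)$. ∎

### 3.2 Updating the Discount Factor

**Algorithm 2: Learning SOF.** The input is $K_0=0$, a discount factor $0<\gamma_0<\min\{1,\rho(A)^{-2}\}$, a bound $\nu_0\ge J_{\gamma_0}(0)$ and $\delta\in(0,1)$. For $k=0,1,\dots$:

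1. Obtain $K_{k+1}$ from Algorithm 1 with input $(\gamma_k,K_k,\nu_k)$.
2. Estimate $J_{\gamma_k}(K_{k+1})$ to accuracy $1$, and let $\mu_k$ be the estimate plus $1$.
3. Set $\gamma_{k+1}=(1+\frac1{2\mu_k})\gamma_k$ and $\nu_{k+1}=2\mu_k^2$. If $\gamma_{k+1}\ge1$, return $K_{k+1}$.

The $i$-th cost estimate of the whole run uses Lemma 2 with the cost bound $4\nu_k^2$ and $\delta'=\delta/(2i^2)$. The algorithm does not need to know $n$.

## 4 Algorithm Analysis

### 4.1 Convergence Analysis

The discount factor can stall only if the cost diverges along $\mathcal K$. We call $(\gamma^*,K^*)$ a *blow-up point* if $\gamma^*>0$ and it is a limit of pairs in $\mathcal K$ whose costs tend to infinity. We allow $K^*=\infty$, meaning $\|K\|\to\infty$.

**Theorem 2.** *Fix $n,m,p$ and $Q$. For a generic plant, every blow-up point has the following properties.*

1. *The gain $K^*$ is finite.*
2. *The matrix $A-BK^*C$ has at least $m+p$ eigenvalues of modulus $1/\sqrt{\gamma^*}$.*

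*In particular, if $m+p>n$, then for every $\gamma_0>0$,*
$$\overline J:=\sup\{J_\gamma(K):(\gamma,K)\in\mathcal K,\ \gamma\ge\gamma_0\}<\infty.$$

**Theorem 3.** *For a generic plant, the following statements hold with probability at least $1-\delta$.*

1. *If $m+p>n$, Algorithm 2 returns a stabilizing gain within $\lceil(2\overline J+5)\log(1/\gamma_0)\rceil$ outer iterations.*
2. *In any dimensions, either it returns a stabilizing gain, or the gains $K_k$ are bounded and each of their limit points has at least $m+p$ closed-loop poles of maximal modulus.*

**Proof of Theorem 3.** With probability at least $1-\delta$, all estimates are accurate. Lemma 1 and Theorem 1 then show inductively that $J_{\gamma_k}(K_k)\le\nu_k$ and $(\gamma_k,K_{k+1})\in\mathcal K$. A returned gain has finite cost for a discount factor at least one, so it is stabilizing.

If $m+p>n$, then $\mu_k\le\overline J+2$, and so $\log(\gamma_{k+1}/\gamma_k)\ge1/(2\overline J+5)$. In general, if the algorithm never stops, then $\gamma_k$ converges and $\mu_k\to\infty$. Every limit point of $(\gamma_k,K_{k+1})$ is then a blow-up point, and Theorem 2 applies. ∎

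**Proof of Theorem 2.** The proof uses two lemmas, proved in Appendix B. The first says that a failure on an open set of plants bounds the curvature of the cost from below, even in directions that change the plant.

**Lemma 3.** *Suppose the conclusion of Theorem 2 is not generic. Then there are a minimal plant $\theta=(A,B,C)$, a blow-up point violating the conclusion, and a sequence in $\mathcal K$ converging to that point, along which $J\to\infty$ and*
$$J=o(\tau),\qquad \|Z\|+\|N\|\lesssim\tau. \tag{3}$$
*Moreover, there is a constant $c$ such that, for all plant directions $\vartheta$ and gain directions $\Delta$,*
$$\frac{d^2}{dt^2}\Big|_{t=0}J_\gamma(K+t\Delta;\,\theta+t\vartheta)\ge-c\big(\tau\|\vartheta\|^2+\|\Delta\|^2\big). \tag{4}$$

The second lemma concerns matrices only, and rules out escape to high gain.

**Lemma 4.** *Let $F$ run through a sequence of Schur stable matrices satisfying (3). Suppose that, for some constant $c$, we have $\mathcal H(E,E)\ge-c\tau\|E\|_F^2$ for all $E\in\mathbb R^{n\times n}$. Then the sequence is bounded.*

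Suppose the theorem fails, and take the sequence from Lemma 3. Perturbing only $A$ in (4) verifies the hypothesis of Lemma 4. Thus $F$ and $K$ are bounded, and $K^*$ is finite. It remains to prove the pole count, which will be a contradiction.

Pass to a subsequence with $F\to F^*$ and $Z/\tau\to Z^*$. By (1) and (3), $Z^*$ commutes with $F^*$ and $\operatorname{tr}(Z^*F^*)=1$. Since $(F^*,B,C)$ is controllable and observable,
$$CZ^*\ne0,\qquad Z^*B\ne0. \tag{5}$$

We claim that
$$\min_{\|u\|=1}\|PBu\|\to\infty,\qquad \min_{\|y\|=1}\|\Sigma C^\top y\|\to\infty. \tag{6}$$
Suppose that $PBu$ is bounded for some unit vectors $u$ along a subsequence. Fix $y\in\mathbb R^p$, $a\in\mathbb R^n$ and $\lambda\in\mathbb R$, and put $E=Buy^\top C$. Then $PE$ is bounded. The first formula in (2) and the Cauchy–Schwarz inequality give
$$|\mathcal H(E,E)|\lesssim J+\sqrt{\operatorname{tr}(E^\top PE)\operatorname{tr}(\Sigma P\Sigma)}\lesssim\sqrt{J\tau}=o(\tau).$$

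Take $\Delta=\lambda uy^\top$ and $\vartheta=(au^\top KC,\ au^\top,\ 0)$. This $\vartheta$ tilts one actuator without changing the current closed loop. Together, the two perturbations change $A-BKC$ by $-t\lambda E-t^2\lambda ay^\top C$. Dividing (4) by $\tau$ and passing to the limit yields
$$-4\sqrt{\gamma^*}\,\lambda\,y^\top CZ^*a\ge-c'\|a\|^2,$$
where $c'$ does not depend on $\lambda$. Since $\lambda$ is arbitrary, $CZ^*=0$, contrary to (5).

If instead $\Sigma C^\top y$ is bounded for unit vectors $y$, fix $u$. Then $E\Sigma$ is bounded, and the second formula in (2) gives $\mathcal H(E,E)=o(\tau)$. The direction $\vartheta=(BKya^\top,\ 0,\ ya^\top)$ now yields $Z^*B=0$. This proves (6).

Let $n_c$ be the number of eigenvalues of $F^*$ on the unit circle. Let $\Pi_s$ be the spectral projector of $F$ for the eigenvalues whose limits lie inside the circle. Along the sequence, $\Pi_s$ converges and $F^t\Pi_s$ decays at a uniform geometric rate. The Schur form gives $\|F^t\|\lesssim(1+t)^{n-1}$. The series for $P$ and $\Sigma$ therefore show that $\Pi_s^\top P$ and $\Pi_s\Sigma$ are bounded.

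Along a subsequence, $\operatorname{im}(PB)$ and $\operatorname{im}(\Sigma C^\top)$ converge to subspaces $\mathcal W$ and $\mathcal V$ of dimensions $m$ and $p$. By (6), these lie in the left and right spectral subspaces of $F^*$ for the unit circle. Both spectral subspaces have dimension $n_c$, and $w^\top F^*v$ is a nondegenerate pairing between them.

Finally, $(PBu)^\top F(\Sigma C^\top y)=y^\top CZBu$, and $CZB$ is bounded on our sequence because the gradient is. By (6), the pairing vanishes on $\mathcal W\times\mathcal V$. Hence $m+p\le n_c$. ∎

### 4.2 Sample Complexity

Let $m+p>n$ and $\overline\nu=\max\{\nu_0,2(\overline J+2)^2\}$, so that $\nu_k\le\overline\nu$ for all $k$. By Theorems 1 and 3, the number of cost estimates is at most
$$M=\operatorname{poly}(\overline\nu,\psi,mp)\,\big(1+\log(1/\gamma_0)\big).$$
Lemma 2 then bounds the total number of trajectories by
$$\mathcal N_{\rm total}\le\operatorname{poly}(\overline\nu,\psi,mp)\;d^4\,\big(1+\log(1/\gamma_0)\big)\log(2M/\delta).$$
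The polynomials have absolute degrees. As in [1], the bound depends on the plant through $\overline J$. We prove that this constant is finite, but we do not estimate it.

## 5 Sharpness of the Conditions

The next result identifies $m+p>n$ as an exact threshold and requires no genericity. It is proved in Appendix C.

**Theorem 4.**

1. *For every minimal plant with $m+p>n$, every local minimizer of $K\mapsto\rho(A-BKC)$ has value zero. The spectral abscissa of $A-BKC$ has no local minimizer.*
2. *Let $n\ge3$ and $m+p\le n$. There is a minimal plant admitting a nilpotent closed loop, for which $K=0$ is a local minimizer with value $2$. For all $\gamma_0<1/4$ close enough to $1/4$, the component of $\mathcal S_{\gamma_0}$ containing $0$ has no stabilizing gain. If $\min\{m,p\}=1$, such a component exists for an open set of SOF-stabilizable plants.*

With accurate estimates, Algorithm 2 moves along segments in $\mathcal S_{\gamma_0}$, so it fails on the plants in part 2.

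A dynamic controller of order $q$ is a static gain for a minimal plant of dimensions $(n+q,m+q,p+q)$. Part 1 therefore also applies to dynamic controllers of every order $q>n-m-p$.

We next show that the Hessian condition in $\mathcal K$ cannot be dropped.

**Proposition 1.** *There is an open set of plants with $(n,m,p)=(3,2,2)$ for which, when $\gamma_0$ is small, the stationary points of $J_\gamma$ with $\gamma\in[\gamma_0,1]$ have unbounded cost.*

*Proof.* Consider plants near $A=e_1e_3^\top+4e_3e_1^\top$ and $B=C^\top=[e_1\ e_2]$. In a suitable basis adapted to $\operatorname{im}B\oplus\ker C$, their closed-loop matrices are exactly
$$\begin{bmatrix}k_{11}&k_{12}&1\\k_{21}&k_{22}&0\\b&0&a\end{bmatrix},$$
where the $k_{ij}$ are free and $(a,b)$ is near $(0,4)$. Matching coefficients gives gains $K^\pm$ with nilpotent closed loop and $k_{12}=\pm1$.

If $k_{12}=0$, the characteristic polynomial has the factor $(z-k_{11})(z-a)-b$. This factor is not Schur stable, because its modulus at $z=a$ exceeds $(1+|a|)^2$. Thus $K^\pm$ lie in different components of $\mathcal S_1$, a splitting familiar from LQG control [15].

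Choose $\gamma_0$ so that the segment $[K^-,K^+]$ lies in $\mathcal S_{\gamma_0}$. Suppose that all stationary costs, and the costs $J_1(K^\pm)$, are below $\nu-1$. Sublevel sets are compact, so gradient flow deforms any path from $K^-$ to $K^+$ in $\mathcal S_\gamma$ into one of cost at most $\nu$. By Lemma 1, that path lies in $\mathcal S_{(1+1/(2\nu))\gamma}$. Finitely many repetitions connect $K^\pm$ in $\mathcal S_1$, a contradiction. ∎

The same proof applies to the cost of [1], with [1, Lemma 6] in place of Lemma 1.

## 6 Conclusion

Under Kimura's condition, local search guided by a discount factor stabilizes almost every plant, and the spectral radius has no spurious local minimum for any minimal plant. Three questions remain open. We have no explicit bound on $\overline J$. We do not know whether Algorithm 2 also succeeds on the exceptional plants with $m+p>n$. Finally, our traps are shown to persist on open sets only when $\min\{m,p\}=1$, so a weaker condition may suffice for generic plants with several inputs and outputs.

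## References

[1] A. Zhang, M. Chi, X. Wang, and L. Ye. Model-free output feedback stabilization via policy gradient methods. arXiv:2601.19284, 2026.

[2] A. Lamperski. Computing stabilizing linear controllers via policy iteration. *IEEE CDC*, 2020.

[3] J. C. Perdomo, J. Umenberger, and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. *NeurIPS*, 2021.

[4] F. Zhao, X. Fu, and K. You. Convergence and sample complexity of policy gradient methods for stabilizing linear systems. *IEEE Trans. Automat. Control*, 2024.

[5] I. Fatkhullin and B. Polyak. Optimizing static linear feedback: Gradient method. *SIAM J. Control Optim.*, 2021.

[6] J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.

[7] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.

[8] H. Kimura. Pole assignment by gain output feedback. *IEEE Trans. Automat. Control*, 1975.

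[9] E. J. Davison and S. H. Wang. On pole assignment in linear multivariable systems using output feedback. *IEEE Trans. Automat. Control*, 1975.

[10] X. Wang. Pole placement by static output feedback. *J. Math. Systems Estim. Control*, 1992.

[11] J. V. Burke, D. Henrion, A. S. Lewis, and M. L. Overton. Stabilization via nonsmooth, nonconvex optimization. *IEEE Trans. Automat. Control*, 2006.

[12] J. Eaton, S. Grundel, M. Gürbüzbalaban, and M. L. Overton. Polynomial root radius optimization with affine constraints. *Math. Program.*, 2017.

[13] Y. Zheng and Y. Tang. No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875, 2026.

[14] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.

[15] Y. Zheng, Y. Tang, and N. Li. Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control. arXiv:2102.04393, 2021.

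[16] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[17] D. Hinrichsen and A. J. Pritchard. An improved error estimate for reduced-order models of discrete-time systems. *IEEE Trans. Automat. Control*, 1990.

[18] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.*, 1987.

## Appendix A: Proofs of Preliminary Results

Let $\|M\|_P=\|P^{1/2}MP^{-1/2}\|$. If $J\le\nu$, then $\|F\|_P^2\le1-1/\nu$ and $\|M\|_P\le\sqrt\nu\|M\|$. For every complex matrix $M$,
$$\big|\operatorname{tr}\big((M^t)^\top QM^t\big)\big|\le\nu\|M\|_P^{2t}. \tag{A.1}$$

*Proof of Lemma 1.* In part 1, the new damped matrix has squared $P$-norm at most $1-1/(2\nu)$. Summing (A.1) gives the claim.

For complex $\Delta$ with $\|\Delta\|_F\le D$, the perturbed matrix has $P$-norm at most $1-1/(4\nu)$. So the cost extends holomorphically to this ball, where it is bounded by $4\nu^2$. By Cauchy's estimate, its $j$-th Taylor coefficient along a unit direction is at most $4\nu^2D^{-j}$. Summing the tails proves part 2. ∎

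*Proof of Lemma 2.* Truncation at time $t$ causes a bias $\operatorname{tr}((F^t)^\top PF^t)\le\nu e^{-t/\nu}$, which is at most $\xi/2$ for the stated length. Each sample lies in $[0,\nu d^2]$, so Hoeffding's inequality applies. ∎

## Appendix B: Proofs Omitted in Theorem 2

### B.1 Proof of Lemma 3

We use the Tarski–Seidenberg theorem, semialgebraic choice and cell decomposition [16]. We also use the following form of Puiseux's theorem with parameters.

*Let $f(\nu,\theta)$ be semialgebraic on $(\nu_0,\infty)\times\Theta$, where $\Theta$ is nonempty and open. After increasing $\nu_0$ and shrinking $\Theta$, either $f\equiv0$ or*
$$f=\nu^{b}\,g(\nu^{-1/q},\theta), \tag{B.1}$$
*where $b\in\mathbb Q$, $q\in\mathbb N$, and $g$ is analytic and nowhere zero near $[0,\nu_0^{-1/q}]\times\Theta$.*

To see this, put $w=1/\nu$. On a smaller box, $f$ is a continuous root of a squarefree polynomial with coefficients in $\mathbb R[w,\theta]$. Near $(0,\theta_0)$, for generic $\theta_0$, the leading coefficient and the discriminant are powers of $w$ times nonvanishing functions. The roots are therefore meromorphic in some $w^{1/q}$ and holomorphic in $\theta$. Shrink $\Theta$ so that the leading Laurent coefficient of $f$ does not vanish.

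In particular, for fixed $\theta$ and $\nu\to\infty$,
$$\partial_\nu^i\partial_\theta^jf=O(\nu^{-i}|f|). \tag{B.2}$$

**Step 1: A family of stationary points.** The set of plants with a blow-up point violating the conclusion is semialgebraic. By hypothesis it lies in no proper algebraic set, so it contains an open set $\Theta$ of minimal plants. Select one violating point for each $\theta\in\Theta$ semialgebraically, identifying $\mathbb R^{m\times p}\cup\{\infty\}$ with a sphere.

For each $\theta$, the costs attained on $\mathcal K$ form an unbounded semialgebraic set, so they include every large $\nu$. After shrinking $\Theta$, the threshold is uniform. The distance from the selected point to $\mathcal K\cap\{J=\nu\}$ is semialgebraic in $\nu$ and has lower limit zero. It therefore tends to zero.

We can thus select semialgebraic functions $\gamma(\nu,\theta)$ and $K(\nu,\theta)$, with values in $\mathcal K$ and cost $\nu$, that converge to the selected point. Let $G(\nu,\theta)$ be the gradient with respect to the gain there. Apply (B.1) to $\gamma$, to $\gamma^*-\gamma$, and to the entries of $K$ and $G$.

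From now on, fix $\theta$ in the resulting open set and let $\nu\to\infty$. We have $\|G\|\le1/\nu$. Since $\|F\|^2\le\nu$ and $B,C$ have full rank, also $\|K\|\lesssim\sqrt\nu$.

**Step 2: First derivatives.** Differentiating the identity $J=\nu$ with respect to $\nu$, and using (1) and (B.2), gives
$$(\tau-\nu)\,\gamma_\nu/\gamma=1-\langle G,K_\nu\rangle=1+o(1).$$
Hence $\gamma_\nu>0$, and $\gamma^*-\gamma=\nu^{-a}g$ with $a>0$ and $g>0$. It follows that
$$\tau\asymp1/\gamma_\nu\asymp\nu^{1+a},\qquad \gamma_{\nu\nu}=-(1+a+o(1))\gamma_\nu/\nu,\qquad \gamma_{\nu\theta}=O(\gamma_\nu),$$
while $\gamma_\theta$ and $\gamma_{\theta\theta}$ are bounded. In particular, $J=o(\tau)$.

Given $\vartheta$, define $\nu(t)$ implicitly by holding $\gamma(\nu(t),\theta+t\vartheta)$ constant. Dots denote derivatives along this curve at $t=0$. Implicit differentiation gives
$$\dot\nu=O(\tau\|\vartheta\|),\qquad \ddot\nu=(1+a+o(1))\,\dot\nu^2/\nu+O(\tau\|\vartheta\|^2). \tag{B.3}$$
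With $\xi=\|\vartheta\|+|\dot\nu|/\nu$, the bounds (B.2) give
$$\|\dot K\|\lesssim\sqrt\nu\,\xi,\qquad \|\ddot K\|\lesssim\sqrt\nu\,(\xi^2+|\ddot\nu|/\nu),\qquad \|\dot G\|\lesssim\xi/\nu.$$

At fixed gain, the derivative of the cost in the direction $\vartheta$ is $\dot\nu-\langle G,\dot K\rangle=O(\tau\|\vartheta\|)$. Taking $\vartheta=(E,0,0)$ gives $Z=O(\tau)$. Taking $\vartheta=(EA,EB,0)$ gives $FZ=O(\tau)$. Since $N=FZ+P$, this proves (3).

**Step 3: Second derivatives.** Let $\mathcal B$ be the Hessian of the cost in $(\theta,K)$ at fixed $\gamma$, and put $v=(\vartheta,\dot K)$. The chain rule gives
$$\mathcal B(v,v)=\ddot\nu-\langle G,\ddot K\rangle,\qquad \mathcal B(v,(0,\Delta'))=\langle\dot G,\Delta'\rangle.$$
With $\Delta'=\Delta-\dot K$, the left side of (4) equals
$$\ddot\nu-\langle G,\ddot K\rangle+2\langle\dot G,\Delta'\rangle+\nabla^2J_\gamma[\Delta',\Delta'].$$
Since $\nabla^2J_\gamma\succeq-I/\nu$, this is at least $\ddot\nu-o(|\ddot\nu|)-O(\xi^2+\|\Delta\|^2)$. The positive term in (B.3) absorbs the error $O(\dot\nu^2/\nu^2)$, which proves (4). ∎

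### B.2 Proof of Lemma 4

We split $F$ into two blocks according to the size of the eigenvalues of $N$. The curvature bound will force the Sylvester operator between the blocks to have a bounded inverse. Since the spectrum of that operator is bounded, the operator itself must then be bounded.

It suffices to find a bounded subsequence of every subsequence, so assume that $N/\tau$ converges. Put $s=\sqrt\tau$ and $\|M\|_\Sigma=\|\Sigma^{-1/2}M\Sigma^{1/2}\|$. For both inner products defined by $P$ and $\Sigma^{-1}$, the matrix $F$ is a contraction and $N$ is self-adjoint and positive.

Let $\|E\|_{\mathcal H}^2=|\mathcal H(E,E)|+\tau\|E\|_F^2$. The Cauchy–Schwarz inequality for the nonnegative form $\mathcal H+c\tau\langle\cdot,\cdot\rangle_F$ gives
$$|\mathcal H(E,E')|\lesssim\|E\|_{\mathcal H}\|E'\|_{\mathcal H}. \tag{B.4}$$
We also use the following fact repeatedly. In fixed dimension, a bounded operator whose determinant is bounded away from zero has a bounded inverse.

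**Step 1: The splitting.** Let $N_a=ZF$ and $N_b=FZ$. By (1) and (3), the matrices $N/\tau$, $N_a/\tau$ and $N_b/\tau$ have a common limit, of trace one. A fixed contour around its nonzero eigenvalues defines bounded spectral projectors $\Pi$, $\Pi_a$ and $\Pi_b$. Write $\bar\Pi=I-\Pi$.

The projector $\Pi$ is orthogonal for both inner products. Also $F\Pi_a=\Pi_bF$, because $FN_a=N_bF$, and $P\Pi_b=\Pi_b^\top P$, because $PN_b$ is symmetric. The resolvent identity, together with $N\Sigma=\Sigma N^\top$ and $PN=N^\top P$, gives bounded real matrices $U,V$ with
$$\Pi-\Pi_a=\Sigma U/\tau,\qquad \Pi_b-\Pi=VP/\tau. \tag{B.5}$$
Since $\|F\Sigma\|,\|PF\|\le J$, we obtain
$$[F,\Pi]=(F\Sigma U+VPF)/\tau=o(1). \tag{B.6}$$

Let $F_1,F_2$ and $Z_1,Z_2$ be the compressions of $F$ and $Z/\tau$ to $\operatorname{im}\Pi$ and $\operatorname{im}\bar\Pi$. The $F_i$ are $P$-contractions, so their eigenvalues lie in the closed unit disk. On $\operatorname{im}\Pi$ we have $F_1Z_1=N/\tau+o(1)$. Hence $|\det Z_1|\gtrsim1$, so $Z_1^{-1}$ is bounded, and therefore $F_1$ is bounded. We may assume $\bar\Pi\ne0$.

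On the space $\mathcal X=\{X:X=\bar\Pi X\Pi\}$, define
$$\omega(X)^2=\|P^{1/2}X\|_F^2+\|X\Sigma^{1/2}\|_F^2,\qquad \mathcal ZX=XZ_1-Z_2X.$$
The factorizations $Z=N(P^{-1}F^\top P)=(\Sigma F^\top\Sigma^{-1})N$ give $\|Z_2\|_P=o(1)$ and $\|Z_1\|_\Sigma\le1$. So $\mathcal Z$ is bounded in both norms $\omega$ and $\|\cdot\|_F$, and its eigenvalues stay away from zero. Consequently,
$$\omega(\mathcal ZX)\asymp\omega(X),\qquad \|\mathcal ZX\|_F\asymp\|X\|_F. \tag{B.7}$$

**Step 2: Impulse responses.** For a series $G=\sum_{t\ge0}G_tz^{-t}$, let $|G|_q$ be the $\ell^q$ norm of $(\|G_t\|_F)_t$. Let $\langle G,G'\rangle=\sum_t\operatorname{tr}(G_t^\top QG'_t)$. We use Young's convolution inequalities and $|\langle G,G'\rangle|\lesssim|G|_1|G'|_\infty$ without further comment.

Put $L=zI-F$ and $T=L^{-1}$, so that $J=\langle T,T\rangle$. Expanding the resolvent gives $\langle T,TET\rangle=\operatorname{tr}(ZE)$ and
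$$\mathcal H(E,E')=\langle TET,TE'T\rangle+\langle T,\,TETE'T+TE'TET\rangle. \tag{B.8}$$

We need two classical facts about stable discrete-time systems.

- The $H_\infty$ error of balanced truncation is at most twice the sum of the discarded Hankel singular values [17].
- For a strictly proper scalar system of order at most $n$, the $\ell^1$ norm of the impulse response is at most twice the sum of the Hankel singular values. It is therefore at most $2n$ times the $H_\infty$ norm [18].

The Hankel singular values of $Q^{1/2}T$ are the square roots of the eigenvalues of $N$. Its balanced truncation $Q^{1/2}\Pi(zI-F_1)^{-1}\Pi$ discards only values that are $o(s)$. Hence
$$|T|_1\lesssim s,\qquad |T\bar\Pi|_1+|\bar\Pi T|_1=o(s). \tag{B.9}$$
For every matrix $M$ we have $PF^tM=\sum_i(F^i)^\top QF^{i+t}M$, and there is a dual identity for $\Sigma$. These give
$$|PFTM|_q\lesssim s|TM|_q,\qquad |MTF\Sigma|_q\lesssim s|MT|_q. \tag{B.10}$$

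Let $S$ be the inverse of $N_b/\tau$ on $\operatorname{im}\Pi_b$, extended by zero on $\ker\Pi_b$. Define the bounded matrices
$$W=S^\top-V,\qquad \widetilde V=V+W\Pi_b^\top,\qquad \Omega=I-N_b\widetilde V^\top/\tau,$$
and the series
$$\alpha=TF\Sigma U/\tau,\qquad \beta_0=VPFT/\tau,\qquad \beta=\widetilde VPFT/\tau.$$
By (B.10),
$$|M\alpha|_q\lesssim|MT|_q/s,\qquad |\beta_0M|_q+|\beta M|_q\lesssim|TM|_q/s. \tag{B.11}$$
In particular, all three series have bounded $\ell^1$ norm.

The matrix $W$ was chosen so that $\Pi_b\Omega=0$. Thus $\Pi\Omega=o(1)$, and (B.9) gives $|T\Omega|_1=o(s)$. Finally, for every series $G$ with $G_0=0$, the identity $\sum_{j\ge1}F^j(F^j)^\top=F\Sigma F^\top$ gives
$$\langle T,G(I-\beta)\rangle=\langle T\Omega,G\rangle. \tag{B.12}$$

**Step 3: Directions of small curvature.** Fix $X\in\mathcal X$ and write $\omega=\omega(X)$. Then $X^2=0$ and $|TX|_2,|XT|_2\le\omega$. All estimates below are uniform in $X$. Put $X_l=(I-\alpha)X$ and $X_r=X(I-\beta)$, and define
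$$E=E(X)=LX_l-X_rL=X(I+\widetilde VP/\tau)F-F(I-\Pi_a)X.$$
This is a constant matrix. Using (B.5) and $F\Pi_a=\Pi_bF$, we find
$$\Pi E=\Pi VPFX/\tau,\qquad E\bar\Pi=-X(I+WP/\tau)F\Sigma U\bar\Pi/\tau.$$
We have $\|PFX\|,\|XF\Sigma\|\le\sqrt J\,\omega$ and $PF\Sigma=Z^\top=O(\tau)$. So the linear map $\mathcal LX=\bar\Pi E(X)\Pi$ on $\mathcal X$ satisfies
$$\|E-\mathcal LX\|_F=o(\omega/s). \tag{B.13}$$

We claim that
$$|TET|_2\lesssim\omega,\qquad |\mathcal H(E,E)|\lesssim\omega^2. \tag{B.14}$$
The first bound follows from $TET=X_lT-TX_r$. For the second, it suffices by (B.8) to bound each term of
$$TETET=X_l^2T+TX_r^2-X_lTX_r-TX_rLX_lT$$
by $O(\omega^2/s)$ in $|\cdot|_\infty$.

- We have $X_l^2T=-(I-\alpha)(X\alpha)(XT)$ and $TX_r^2=-(TX)(\beta X)(I-\beta)$. Both bounds follow from (B.11).
- By (B.6), $[T,\Pi]=\alpha T+T\beta_0$. Hence $XTX=-X[T,\Pi]X=-(X\alpha)(TX)-(XT)(\beta_0X)$, and (B.11) bounds the third term.
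- By (B.6), $X(L-\beta_0L-L\alpha)X=X(L-[F,\Pi])X=0$. Also $(\beta-\beta_0)LX=WPF\Pi_aX/\tau=-WZ^\top UX/\tau^2$. Therefore
$$X_rLX_l=X\big(\beta F\Sigma U/\tau+WZ^\top U/\tau^2\big)X.$$
By (B.11), the middle factor has $\ell^1$ norm $O(|\alpha|_1/s+1/\tau)=O(1/s)$. This bounds the fourth term.

This proves (B.14).

**Step 4: Use of the curvature bound.** We show that
$$\omega(X)=o(s)\,\|\mathcal LX\|_F. \tag{B.15}$$
Let $\widetilde X=\mathcal ZX$, and consider the two test directions
$$E_1'=\Pi\widetilde X^\top P,\qquad E_2'=\Sigma\widetilde X^\top\bar\Pi.$$
Both satisfy $E'=\Pi E'\bar\Pi$ and $\|E'\|_F\lesssim\sqrt J\,\omega$. By (B.7),
$$\operatorname{tr}\big(Z[E_1'+E_2',X]\big)=\tau\,\omega(\widetilde X)^2\gtrsim\tau\omega^2. \tag{B.16}$$
The eigenvalues of $N$ are at most $\tau$, and they are $o(\tau)$ on $\operatorname{im}\bar\Pi$. Together with the contractivity of $F$, this gives
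$$|E_1'T|_2=o(s)\omega,\qquad |E_1'TX|_\infty\lesssim\omega^2,\qquad |TE_2'|_2\lesssim s\omega,\qquad |XTE_2'|_\infty\lesssim\omega^2.$$

Substituting $TET=X_lT-TX_r$ into (B.8) and using (B.12), we get
$$\begin{aligned}\mathcal H(E,E')={}&\operatorname{tr}(Z[E',X])+\langle TET,TE'T\rangle+\langle T,X_lTE'T\rangle\\&-\langle T\Omega,TE'TX\rangle-\langle T,TE'\alpha XT\rangle+\langle T,TX\beta E'T\rangle.\end{aligned}$$
Up to constants, the following table bounds these terms and the terms of $\mathcal H(E',E')$.

$$\begin{array}{llll}
\text{term}&\text{bound for }E_1'&\text{bound for }E_2'&\text{size}\\ \hline
|TE'T|_2&s\,|E'T|_2&|TE'|_2\,|\bar\Pi T|_1&o(\tau)\,\omega\\
\langle T,TE'TE'T\rangle&s^2\,|E'T|_2^2&s\,|TE'|_2^2\,|\bar\Pi T|_1&o(\tau^2)\,\omega^2\\
\langle T,X_lTE'T\rangle&s\,\omega\,|E'T|_2&s\,|XTE'|_\infty\,|\bar\Pi T|_1&o(\tau)\,\omega^2\\
\langle T\Omega,TE'TX\rangle&|T\Omega|_1\,s\,|E'TX|_\infty&|T\Omega|_1\,|TE'|_2\,\omega&o(\tau)\,\omega^2\\
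\langle T,TE'\alpha XT\rangle&s^2\,|E'\alpha|_2\,\omega&s\,|TE'|_2\,|\bar\Pi\alpha|_1\,\omega&o(\tau)\,\omega^2\\
\langle T,TX\beta E'T\rangle&s\,\omega\,|E'T|_2&s\,\omega\,|\beta E'|_2\,|\bar\Pi T|_1&o(\tau)\,\omega^2
\end{array}$$

Thus $\|E_i'\|_{\mathcal H}=o(\tau)\omega$, and (B.16) gives $\mathcal H(E,E_1')+\mathcal H(E,E_2')\gtrsim\tau\omega^2$. By (B.4) and (B.14),
$$\tau\omega^2\lesssim(\omega+s\|E\|_F)\,o(\tau)\,\omega.$$
Hence $\omega=o(s)\|E\|_F$, and (B.13) yields (B.15). In particular, $\mathcal L$ is invertible on $\mathcal X$.

**Step 5: The Sylvester operator.** Let $Y=\Pi Y\bar\Pi$ with $\|Y\|_F=1$. By (B.7), there is a bounded $M\in\mathcal X$ with $\mathcal ZM=-\bar\Pi Y^\top\Pi$. It satisfies $\operatorname{tr}(Z[M,Y])=\tau$. Put $E=E(\mathcal L^{-1}M)$. By (B.13)–(B.15),
$$E=M+o(1),\qquad |TET|_2=o(s),\qquad \|E\|_{\mathcal H}\lesssim s.$$

Let $E'=[Y,F]$. Then $TE'T=[Y,T]$, whose $\ell^2$ norm is $O(\sqrt J)$. For every matrix $E''$, formula (B.8) gives
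$$\mathcal H(E',E'')=\operatorname{tr}(Z[E'',Y])+O\big(\sqrt J\,|TE''T|_2\big).$$
Taking $E''=E$ gives $\mathcal H(E',E)=(1+o(1))\tau$. Taking $E''=E'$ gives
$$\|E'\|_{\mathcal H}^2\lesssim J+\tau\|E'\|_F+\tau\|E'\|_F^2.$$
By (B.4), these estimates force $\|[Y,F]\|_F\gtrsim1$.

By (B.6), $[Y,F]=YF_2-F_1Y+o(1)$. So the operator $Y\mapsto YF_2-F_1Y$ has a bounded inverse. Its eigenvalues have modulus at most $2$, so the determinant of that inverse is bounded away from zero. The operator itself is therefore bounded. Since $F_1$ is bounded, so is $F_2$, and by (B.6) so is $F$. ∎

## Appendix C: Proof of Theorem 4

### C.1 The Case $m+p>n$

Suppose there is a local minimizer with value $r>0$, and let $\mathcal M$ be the set of all local minimizers with this value. Any gain with $\rho\le r$ that is close enough to a member of $\mathcal M$ also belongs to $\mathcal M$.

For $K\in\mathcal M$, choose real coordinates in which
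$$A-BKC=\begin{bmatrix}F_c&0\\0&F_s\end{bmatrix},\qquad B=\begin{bmatrix}B_c\\B_s\end{bmatrix},\qquad C=\begin{bmatrix}C_c&C_s\end{bmatrix}.$$
Here $F_c$ carries the $n_c$ eigenvalues of modulus $r$, and $\rho(F_s)<r$. Put $m_c=\operatorname{rank}B_c$ and $p_c=\operatorname{rank}C_c$. Choose $K\in\mathcal M$ to minimize $n_c$ and, subject to that, to maximize $m_c$.

**Step 1: $m_c+p_c\le n_c$.** Suppose otherwise. Put $F_c$ in upper real Schur form, with irreducible diagonal blocks $F_j$ of sizes $n_j\le2$. Let $\mathcal B_j$ consist of the $j$-th blocks of those vectors in $\operatorname{im}B_c$ whose later blocks vanish. Let $\mathcal C_j$ consist of the $j$-th blocks of those vectors in $\operatorname{im}C_c^\top$ whose earlier blocks vanish. For such vectors $b$ and $c$,
$$c^\top(zI-F_c)^{-1}b=c_j^\top(zI-F_j)^{-1}b_j.$$

The dimensions of the $\mathcal B_j$ sum to $m_c$, and those of the $\mathcal C_j$ sum to $p_c$. Hence $\dim\mathcal B_j+\dim\mathcal C_j>n_j$ for some $j$. One of these two spaces is $\mathbb R^{n_j}$ and the other is nonzero.

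Let $\pi$ be the characteristic polynomial of $F_j$. Every nonzero vector is cyclic for $F_j$ and for $F_j^\top$. So, for every real polynomial $\varphi$ of degree less than $n_j$, there are $u,y$ with
$$y^\top C_c(zI-F_c)^{-1}B_cu=\varphi/\pi.$$
Write $y^\top C_s(zI-F_s)^{-1}B_su=\varphi_s/\chi_s$, where $\chi_c,\chi_s$ are the characteristic polynomials of $F_c,F_s$. The gain $K+tuy^\top$ has characteristic polynomial
$$(\chi_c/\pi)\,\big(\pi\chi_s+t(\varphi\chi_s+\pi\varphi_s)\big).$$
At $t=0$, a root $\lambda$ of $\pi$ is a simple root of the second factor, and it moves with velocity $-\varphi(\lambda)/\pi'(\lambda)$. Choose $\varphi$ to make this velocity $-\lambda$. For small $t>0$, the new gain has $\rho\le r$ and fewer eigenvalues of modulus $r$. This contradicts the choice of $K$.

**Step 2: Invariance of $\operatorname{im}B_c$.** Let $u\in\ker B_c$, $y\in\ker C_c^\top$ and $v\in\mathbb R^m$, and put
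$$g_{u,y}(z)=y^\top C_s(zI-F_s)^{-1}B_su.$$
The gain $K+tvy^\top$ gives a block triangular closed loop with the same block $F_c$. For small $t$, it therefore belongs to $\mathcal M$ and has the same $n_c$.

Its left spectral subspace for $F_c$ is spanned by the rows of $[\,I,\ -tX+O(t^2)\,]$, where $F_cX-XF_s=B_cvy^\top C_s$. The contour formula for this Sylvester equation gives
$$XB_su=g_{u,y}(F_c)B_cv.$$
By maximality of $m_c$, the rank of $B_c-tXB_s+O(t^2)$ does not exceed the rank of $B_c$. Hence $XB_su\in\operatorname{im}B_c$. Thus $\operatorname{im}B_c$ is invariant under every $g_{u,y}(F_c)$.

**Step 3: The functions $g_{u,y}$ generate $F_c$.** By Step 1,
$$\dim(B_s\ker B_c)+\dim(C_s^\top\ker C_c^\top)=m+p-m_c-p_c>n-n_c.$$
So, for every invertible complex matrix $M$, some pair $(u,y)$ as in Step 2 has $y^\top C_sMB_su\ne0$.

Apply this to $M=(\lambda I-F_s)^{-1}(\mu I-F_s)^{-1}$, where $\lambda,\mu$ are eigenvalues of $F_c$. If $\lambda\ne\mu$, some $g_{u,y}$ separates them. If $\lambda=\mu$, some $g_{u,y}$ has nonzero derivative there. A generic linear combination $g$ is therefore injective on the spectrum of $F_c$, and $g'$ does not vanish on that spectrum. By Hermite interpolation, $F_c$ is a polynomial in $g(F_c)$.

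Step 2 now shows that $\operatorname{im}B_c$ is $F_c$-invariant. Controllability gives $m_c=n_c$, and observability gives $p_c\ge1$. This contradicts Step 1.

For the spectral abscissa, let $F_c$ carry the eigenvalues of maximal real part, and use velocity $-1$ in Step 1. ∎

### C.2 The Case $m+p\le n$

By transposition, assume $m\le p$. Let $\chi_0=(z-2)^n$. We construct a minimal plant whose closed-loop polynomials form an affine space $\mathcal A$ containing $\chi_0$ and $z^n$, such that
$$\operatorname*{Res}_{z=2}\ f\chi/\chi_0=0\qquad\text{for all }\chi\in\mathcal A. \tag{C.1}$$
Here $f$ is a real rational function with $f(2)=1$ and $f'(2)\ge0$. After absorbing a gain into $A$, the polynomial $\chi_0$ corresponds to $K=0$.

**Why (C.1) suffices.** Let $\chi\in\mathcal A$ be near $\chi_0$, with roots $2-w_j$ of modulus at most $2$. Then $\operatorname{Re}w_j\ge|w_j|^2/4$. The residue in (C.1) equals $e_1+f'(2)e_2+O(\|w\|^3)$, where $e_1,e_2$ are the elementary symmetric functions of the $w_j$. We have $e_1\ge\|w\|^2/4$ and
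$$2e_2=\Big(\sum_j\operatorname{Re}w_j\Big)^2-\sum_j(\operatorname{Re}w_j)^2+\sum_j(\operatorname{Im}w_j)^2\ge0.$$
Hence $w=0$.

So there is a closed ball around $\chi_0$ in $\mathcal A$ on which the root radius is at least $2$, and on whose boundary it exceeds some $r_1>2$. For $r_1^{-2}\le\gamma_0<1/4$, no path in $\mathcal S_{\gamma_0}$ starting at $0$ can cross this boundary.

**Construction for $m=1$.** Take $f=1+c(z-2)^2$ with $2n+8c\binom n3=0$. Then $z^n$ satisfies (C.1). The polynomials of degree less than $n$ that satisfy (C.1) form a space of dimension $n-1\ge p$. Choose independent members $\varphi_1=z^n-\chi_0,\varphi_2,\dots,\varphi_p$.

The controllable realization of $(\varphi_i/\chi_0)_i$ is minimal, since $\varphi_1(2)\ne0$. Its closed-loop polynomials are $\chi_0+\sum_iK_i\varphi_i$. In this case the ball above is a compact set of gains. The inequalities $\rho>1$ on the ball and $\rho>r_1$ on its boundary persist for nearby plants, as does SOF stabilizability. This proves the claim about open sets.

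**Construction for $m\ge2$.** Put $k=n-p$, so that $m\le k\le n-2$. For small $\varepsilon>0$, let $c=1$ if $n$ is even and $c=2-2n-\varepsilon$ if $n$ is odd. The polynomial
$$\Phi=(z-2)^n(z-c)-z^n(z-2+\varepsilon)$$
has even degree, equal to $n$ or $n-1$ respectively, and $\Phi(0)\ne0$. As $\varepsilon\to0$, one real root tends to $2$ and the others stay away from $2$. Removing that root leaves a real polynomial of odd degree at least $n-2$. It has a real monic divisor $\varphi$ of degree $k$.

Let $q_1=z^{m-2}(z-2+\varepsilon)$ and $q_2=z^{m-2}(z-c)$. Since $\varphi$ is coprime to $\chi_0q_1$, there is a monic $\pi$ of degree $n-m+1>k$ with $\pi q_1\equiv\chi_0\pmod\varphi$. This $\pi$ is coprime to $\varphi$. Since $\varphi$ divides $\Phi$, we also have $\pi q_2\equiv z^n\pmod\varphi$.

Take a minimal single-input realization of $(z^i\varphi/\pi)_{i=0}^{p-m}$. Append $m-1$ decoupled states, each with its own input and output. The resulting plant is minimal and has dimensions $(n,m,p)$. Its gains are the dynamic controllers of order $m-1$ for the single-input plant.

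Its closed-loop polynomials are therefore exactly $\chi=\pi q+\varphi g$, where $q$ is monic of degree $m-1$ and $\deg g\le p-1$. They include $\chi_0$ and $z^n$. For each such $\chi$, the function
$$\frac{q_1(\chi-\chi_0)}{\varphi\chi_0}-\frac{q-q_1}{\varphi}$$
has no pole except possibly at $2$. It is $O(z^{-2})$ at infinity because $k\ge m$, so its residue at $2$ vanishes.

This is (C.1) with $f$ a multiple of $q_1/\varphi$. Finally, $f'(2)/f(2)=1/\varepsilon+O(1)$, which is positive for small $\varepsilon$. ∎
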